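\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OPT}{\mathit{OPT}_F}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\bar\lambda}
\newcommand{\Greedy}{\textsf{Greedy}}
\newcommand{\Star}{\textsf{Star}}
\newcommand{\WIM}{\textsf{WIM}}

\title{Scalable Fair Influence Maximization Beyond $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a directed network with $C$ communities and a budget $k$, fair influence
maximization under welfare fairness asks for $k$ seeds that maximize
$\sum_c n_cu_c^\alpha$. Here $n_c$ is the size of community $c$, $u_c$ is its
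expected influenced fraction, and $0<\alpha<1$. Existing scalable algorithms have
approximation ratio $1-1/e-\eps$. We show that the attainable ratio is higher and
is governed by $\lambda=C/k$. For small $\lambda$ we obtain
$(1-1/e)^\alpha-O(\lambda\log(1/\lambda))-\eps$ in nearly linear time. Unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, the leading term is optimal, and for fixed
$\alpha$ the loss in $\lambda$ is optimal up to the logarithm. For every bounded
$\lambda$ we still exceed $1-1/e$ by a constant in nearly linear time, and we do so
in polynomial time whenever $C=O(k+\log |V|)$. For unbounded $\lambda$, any
constant improvement over $1-1/e$ is NP-hard. All the algorithms rest on one
inequality, which strengthens the classical lower bound on the greedy marginal gain.
\end{abstract}

\section{Introduction}

Influence maximization (IM) asks for $k$ nodes of a social network from which a
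random cascade reaches as many nodes as possible in expectation~\cite{kempe}. When
the cascade carries a public service, such as health information, a large total
spread can hide the fact that some communities receive almost nothing. Welfare
fairness~\cite{rahm} addresses this with the objective
$F_\alpha(S)=\sum_c n_cu_c(S)^\alpha$. The smaller the exponent $\alpha$, the more
this objective rewards progress in poorly served communities.

Rui, Wang, Zhao, Sun and Chen~\cite{rui} brought reverse influence sampling (RIS)
to this objective; see also the journal version~\cite{ruij}. Their main theorem
states the ratio $1-1/e-\eps$ for an algorithm, \textsf{FIMM}, designed for a small
number of communities. That ratio uses only the monotonicity and submodularity of
$F_\alpha$, so it is the same for every $\alpha$, $C$ and $k$.

We improve the ratio by using the strict concavity of the fractional power. There
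are two difficulties. (a) Concavity helps only when a community is served by
several seeds, whereas a single seed can change its utility by an arbitrarily large
factor. (b) The fractional power magnifies sampling errors in small utilities, and
these errors must be controlled without a factor $C$ or $k$ in the running time.

Write $\lambda=C/k$ and $\rho_\alpha=(1-1/e)^\alpha$. For example,
$\rho_{0.5}\approx0.795$ and $\rho_{0.1}\approx0.955$, while $1-1/e\approx0.632$.
This paper proves the following.
\begin{itemize}
\item \emph{The optimal ratio for few communities.} We obtain the ratio
$\rho_\alpha-O(\lambda\log(1/\lambda))-\eps$ in time
$\widetilde O(\eps^{-4}(|V|+|E|))$. Both bounds are uniform in $\alpha$, and no
assumption is made on the utilities (Theorem~\ref{thm:main}(a)).
\item \emph{An improvement for many communities.} For every bounded $\lambda$ we
obtain $1-1/e+\Omega((1-\alpha)/\lceil\lambda\rceil^3)$ in nearly linear time. For
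every budget we obtain $1-1/e+\Omega(1-\alpha)$ at the cost of a factor $2^{O(C)}$
in the time (Theorem~\ref{thm:main}(b),(c)).
\item \emph{Hardness.} The ratio $\rho_\alpha$ cannot be exceeded, a loss linear in
$\lambda$ is necessary, and the gain over $1-1/e$ must vanish as
$\lambda\to\infty$. Under Gap-ETH, the factor $2^{O(C)}$ cannot be reduced to
$2^{o(C)}$ (Theorem~\ref{thm:hard}).
\end{itemize}
Thus, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time ratio on
instances with $C\le\lambda_0k$ lies strictly between $1-1/e$ and $\rho_\alpha$ for
every $\lambda_0>0$. It tends to $\rho_\alpha$ as $\lambda_0\to0$ and to $1-1/e$ as
$\lambda_0\to\infty$.

\paragraph{Related Work}
Kempe et al.~\cite{kempe} proved that influence spread is submodular, so the greedy
guarantee of~\cite{nwf} applies to it. RIS was introduced by Borgs et
al.~\cite{borgs} and refined in \textsf{IMM}~\cite{imm}. Guo et al.~\cite{guo} stop
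a reverse search when it meets a preselected set. Seddighin~\cite{sed} and
Zhang~\cite{zhang} recently removed the factor $k$ from the running time of
classical IM. We borrow Zhang's idea of drawing the stopping set at random, with
probabilities proportional to search costs. What we add is a cost bound that holds
for all communities at once, and an allocation of samples suited to $F_\alpha$.

Welfare objectives for IM were proposed in~\cite{fish,rahm}, and maximin fairness
for groups in~\cite{tsang}. The closest work is~\cite{rui,ruij}. Our proofs do not
use its estimator or its concentration lemmas. In the arXiv version of~\cite{rui},
those lemmas pass from a relative error in $u_c^\alpha$ to the same relative error
in $1-u_c^\alpha$, which needs $u_c^\alpha\ge1/2$, and we must also handle small
utilities.

Multi-objective submodular maximization is also relevant. Chekuri, Vondr\'ak and
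Zenklusen~\cite{cvz} reach a $1-1/e-\eps$ fraction of $C$ jointly feasible targets
in time $|V|^{O(C/\eps^3)}$. By guessing the optimal utilities, one can deduce from
their result the ratio $\rho_\alpha-\eps$ for constant $C$, with a running time of
that form. Later algorithms~\cite{udwani,tsang,spaeh} avoid the enumeration when the
targets are given and the budget is large; that of Spaeh and Miyauchi~\cite{spaeh}
needs $k=\Omega(\eps^{-3}C\log C)$. Our algorithm needs no targets, runs in nearly
linear time, and needs only $k=\Omega(\eps^{-1}\log(1/\eps)\,C)$. These earlier
results give no polynomial-time improvement over $1-1/e$ when $C=\Theta(k)$.
Finally, Barman et al.~\cite{barman} exceed $1-1/e$ for concave functions of
additive counts, whereas the functions inside our powers are themselves submodular.

\section{Model and Problem Definition}

\paragraph{Information Diffusion Model}
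We use the independent cascade (IC) model on a directed graph $G=(V,E,p)$. The seeds
are active at the start. A newly active node $v$ has one chance to activate each
out-neighbor $v'$, and succeeds independently with probability $p(v,v')$. Let
$n_G=|V|\ge2$ and $N=|V|+|E|$. Arithmetic operations, powers and random draws have
unit cost.

\paragraph{Live-edge Graph}
Keep each edge independently with its probability. The final active set is
distributed as the set reachable from the seeds along kept edges~\cite{kempe}. The
\emph{reverse reachable (RR) set} of a root $v$ consists of the nodes that reach $v$
along kept edges. A seed set activates $v$ with exactly the probability that it
meets this set.

\paragraph{Approximation Solution}
Write $f(v\mid T)=f(T\cup\{v\})-f(T)$. A set function $f$ is \emph{monotone} if
these gains are nonnegative, and \emph{submodular} if they do not increase with $T$.
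We use two standard properties of a monotone submodular $f$ with
$f(\emptyset)=0$. First,
\begin{equation}\label{eq:sub}
f(O)\le f(T)+\sum_{o\in O}f(o\mid T)\qquad\text{for all }O,T\subseteq V.
\end{equation}
Second, a set $T$ of at most $j$ nodes can be \emph{trimmed} to at most $j'\le j$
nodes while keeping a value of at least $(j'/j)f(T)$. To do so, insert the nodes of
$T$ in any order and keep the $j'$ whose gains were largest.

\paragraph{Fair Influence Maximization}
The nodes are partitioned into nonempty communities $V_c$, $c\in\cC$, with
$n_c=|V_c|$ and $C=|\cC|$. The utility $u_c(S)$ is the expected fraction of $V_c$
activated by $S$. It is monotone and submodular.

\begin{definition}[\cite{rahm,rui}]
Given $G$, $\cC$, a budget $1\le k\le n_G$ and $\alpha\in(0,1)$, fair influence
maximization (FIM) asks to maximize $F_\alpha(S)=\sum_{c}n_cu_c(S)^\alpha$ subject
to $|S|\le k$. We write $S^*$ for an optimal set and $\OPT=F_\alpha(S^*)$.
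\end{definition}

\section{Method}

Sections~\ref{sec:gain}--\ref{sec:many} treat seed selection when function values
are known exactly. Sections~\ref{sec:alg} and~\ref{sec:num} build a function with
known values from RR sets. Table~\ref{tab:sym} collects the recurring notation.

\begin{table}[h]
\centering
\caption{Recurring notation.}\label{tab:sym}
\begin{tabular}{l|l}
\toprule
Symbol & Meaning\\
\midrule
$\lambda$, $\bl$ & $C/k$ and $\lceil C/k\rceil$\\
$\beta$, $\rho_\alpha$ & $1/\alpha$ and $(1-1/e)^\alpha$\\
$f=\sum_ca_c$, $\opt$ & a welfare function and its optimum with budget $k$\\
$g(T)$ & the largest marginal gain at $T$\\
$\Phi$ & the optimum when each community counts only its best seed\\
$B$, $D$ & the stopping set and the reserved seeds\\
$\theta_c$ & the number of RR sets stored for community $c$\\
$\eps\in(0,1/4]$, $\ell>0$ & the accuracy and confidence parameters\\
\bottomrule
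\end{tabular}
\end{table}

\subsection{Marginal Fair Influence}\label{sec:gain}

Call $f=\sum_{c\in\cC}a_c$ a \emph{welfare function} if $a_c=h_c^\alpha$, where each
$h_c$ is monotone and submodular with $h_c(\emptyset)=0$. Then each $a_c$, and hence
$f$, is monotone and submodular. The fair influence is the case
$h_c=n_c^\beta u_c$. Define
\[
\opt=\max_{|T|\le k}f(T),\qquad g(T)=\max_{v\in V}f(v\mid T),\qquad
\Phi=\max_{|Q|=k}\sum_{c}\max_{v\in Q}a_c(\{v\}).
\]
Until the end of Section~\ref{sec:many} we scale $f$ so that $\opt=1$; the
algorithms do not depend on the scale. By monotonicity, $\Phi\le1$.

The classical greedy analysis rests on $f(T)+kg(T)\ge1$, which follows
from~\eqref{eq:sub}. We replace the right side by a value of the function
\[
\omega(x)=\begin{cases}(1-\alpha)x+\alpha x^{1-\beta},&0<x\le1,\\
1,&x\ge1.\end{cases}
\]
On $(0,1]$ we have $\omega'(x)=(1-\alpha)(1-x^{-\beta})$ and
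$\omega''(x)\ge1-\alpha$. So $\omega$ is nonincreasing, and
\begin{equation}\label{eq:omega}
\omega(x)\ge1+\tfrac12(1-\alpha)(1-x)^2\qquad(0<x\le1).
\end{equation}

\begin{lemma}\label{lem:gain}
For every $T\subseteq V$,
\[
f(T)+k\,g(T)\ \ge\ \omega\big(f(T)+\min\{C\,g(T),\Phi\}\big).
\]
\end{lemma}

\begin{proof}
Let $O$ be an optimal set of size $k$, and write $W=f(T)$ and $g=g(T)$. For each
community put
\[
\gamma_c=\max_{o\in O}a_c(o\mid T),\qquad m_c=\sum_{o\in O}a_c(o\mid T),\qquad
x_c=a_c(T)+\gamma_c.
\]
Apply~\eqref{eq:sub} to $h_c=a_c^\beta$. The term $h_c(T)$ and the gain of one node
attaining $\gamma_c$ add up to $x_c^\beta$. Every other $o\in O$ has
$h_c(o\mid T)\le\beta x_c^{\beta-1}a_c(o\mid T)$, by the mean value theorem and
$\beta>1$. Hence $h_c(O)\le x_c^\beta+\beta x_c^{\beta-1}(m_c-\gamma_c)$, that is,
\[
a_c(O)\le x_c^{1-\alpha}\big(x_c+\beta(m_c-\gamma_c)\big)^\alpha.
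\]
Let $X=\sum_cx_c=W+\sum_c\gamma_c$. We sum over $c$, and use H\"older's inequality
and $\sum_cm_c\le kg$, to get
\[
1\le X^{1-\alpha}\big(X+\beta(W+kg-X)\big)^\alpha.
\]
So $X>0$ and $W+kg\ge(1-\alpha)X+\alpha X^{1-\beta}$. Together with $W+kg\ge1$, this
gives $W+kg\ge\omega(X)$. Finally, $\gamma_c\le g$, and
$\gamma_c\le\max_{o\in O}a_c(\{o\})$ by submodularity. Thus
$X\le W+\min\{Cg,\Phi\}$, and the lemma follows because $\omega$ is nonincreasing.
\end{proof}

\subsection{Seed Selection with Few Communities}\label{sec:few}

Let $\Greedy(T_0,j)$ be the threshold greedy algorithm of Badanidiyuru and
Vondr\'ak~\cite{bv}, started at $T_0$ and limited to $j$ additions. Its thresholds
are $g(\emptyset)(1-\eps)^i$ for $i=0,1,\dots$, up to and including the first that is
at most $\eps g(\emptyset)/k$. For each threshold it scans $V$ and adds every node
whose current gain reaches the threshold. It makes $O(\eps^{-1}\log(k/\eps))$ scans.

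\begin{lemma}\label{lem:int}
Let $\psi:[0,1)\to(0,\infty)$ be nonincreasing, and suppose that
$kg(T')\ge\psi(f(T'))$ whenever $f(T')<1$. If $T=\Greedy(T_0,j)$ has $f(T)<1-\eps$,
then it makes $j$ additions, and
\[
\int_{f(T_0)}^{f(T)}\frac{dW}{\psi(W)}\ge(1-\eps)\frac jk.
\]
\end{lemma}

\begin{proof}
After a full scan, every gain is below the threshold of that scan. If fewer than $j$
nodes were added, then $g(T)\le\eps/k$ and so $f(T)\ge1-\eps$. Hence there are $j$
additions. Each gains at least $1-\eps$ times the largest current gain. An addition
that raises the value from $W$ to $W'$ therefore has $W'-W\ge(1-\eps)\psi(W)/k$. As
$\psi\le\psi(W)$ on $[W,W']$, it contributes at least $(1-\eps)/k$ to the integral.
\end{proof}

\begin{lemma}\label{lem:few}
If $\lambda<1$, then $T=\Greedy(\emptyset,k)$ satisfies
$f(T)\ge\rho_\alpha-2\lambda\ln(e/\lambda)-\eps$.
\end{lemma}

\begin{proof}
We may assume $f(T)<1-\max\{\eps,\lambda\}$. For $0<x\le1$ define
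\[
r(x)=\frac{\alpha(x^{1-\beta}-x)}{1-\lambda},\qquad w(x)=x-\lambda r(x).
\]
Then $r$ decreases from $\infty$ to $0$, $w$ increases from $-\infty$ to $1$, and
$w+r=\omega$. Suppose that $f(T')=w(x)$ and $y=kg(T')<r(x)$. Then
$w(x)+\lambda y<x$, so
\[
w(x)+y<\omega(x)\le\omega(w(x)+\lambda y).
\]
This contradicts Lemma~\ref{lem:gain}, because $\lambda y=Cg(T')$. Hence
Lemma~\ref{lem:int} applies with $\psi(w(x))=r(x)$. Define $x_0$ and $x_1$ by
$w(x_0)=0$ and $w(x_1)=f(T)$. We obtain
\begin{equation}\label{eq:int}
1-\eps\le\int_{x_0}^{x_1}\frac{1-\lambda r'(x)}{r(x)}\,dx
=(1-\lambda)\ln\frac{1-x_0^\beta}{1-x_1^\beta}+\lambda\ln\frac{r(x_0)}{r(x_1)}.
\end{equation}
Here $r(x_0)=x_0/\lambda\le1/\lambda$ and $r(x_1)=\omega(x_1)-f(T)\ge\lambda$. Put
$\Delta=\eps+2\lambda\ln(1/\lambda)$; we may assume $\Delta<1$.
By~\eqref{eq:int} and the concavity of $1-e^{-y}$,
\[
x_1^\beta\ge1-e^{-(1-\Delta)}\ge(1-\Delta)(1-1/e),\qquad\text{so}\qquad
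x_1\ge\rho_\alpha-\Delta.
\]
The integral in Lemma~\ref{lem:int} is also at most $f(T)/r(x_1)$, so
$r(x_1)\le1/(1-\eps)\le2$. Therefore
$f(T)=x_1-\lambda r(x_1)\ge\rho_\alpha-\Delta-2\lambda$.
\end{proof}

For moderate $\lambda$ it is better to solve~\eqref{eq:int} directly. With
$\alpha=1/2$, $C=2$, $k=50$ and small $\eps$, this gives $f(T)\ge0.77$.

\subsection{Seed Selection with Many Communities}\label{sec:many}

We now use the term $\Phi$ in Lemma~\ref{lem:gain}. It shows that \Greedy{} exceeds
$1-1/e$ unless $\Phi$ is close to $1$. In that case, some nearly optimal solution
serves each community by a single seed, and we can exploit this in two ways.

The first is to compute a set $Q$ that attains $\Phi$. For each $A\subseteq\cC$,
find $\max_v\sum_{c\in A}a_c(\{v\})$. Then find the best partition of $\cC$ into at
most $k$ parts, by dynamic programming over subsets. Given the values $a_c(\{v\})$,
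this takes $O(2^CCn_G+3^Ck)$ time.

The second is to begin with disjoint pieces, as is customary for set cover with
small sets~\cite{duh}. The procedure \Star{} performs $j=\lfloor k/(8\bl)\rfloor$
rounds. Each round chooses a node $v$ and a set $A$ of at most $2\bl$ unused
communities that maximize $\sum_{c\in A}a_c(\{v\})$, and marks $A$ as used. If $T_0$
is the set of chosen nodes, \Star{} returns $\Greedy(T_0,k-j)$.

\begin{lemma}\label{lem:many}
Let $\delta_1=2^{-35}(1-\alpha)/\bl^3$ and $\delta_2=(1-\alpha)/486$.
\begin{enumerate}
\item[(i)] The better of $\Greedy(\emptyset,k)$ and \Star{} has value at least
$1-1/e+\delta_1/4-\eps$.
\item[(ii)] The better of $\Greedy(\emptyset,k)$ and $Q$ has value at least
$1-1/e+\delta_2/4-\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $1-\eps\ge3/4$, we may assume that the candidate sets have value below $1-\eps$.
Put $P(T')=-\ln(1-f(T'))$. For $0\le\delta\le1/2$, the bound
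$P(T')\ge1-\eps+\delta$ implies
\[
f(T')\ge1-e^{-1-\delta}-\eps\ge1-1/e+\delta/4-\eps.
\]
So it suffices to bound $P$. By Lemma~\ref{lem:int} with $\psi(W)=1-W$, a run of
\Greedy{} with $i$ additions raises $P$ by at least $(1-\eps)i/k$. In particular,
$T=\Greedy(\emptyset,k)$ has $f(T)\ge1-e^{-3/4}>1/2$.

Let $0\le h\le1/2$ and $0\le s\le1/8$, and suppose that $kg(T')\ge1-f(T')+s$
whenever $f(T')\le h$. Lemma~\ref{lem:int} with
$\psi(W)=1-W+s\cdot\mathbf 1[W\le h]$ then gives
\begin{equation}\label{eq:slack}
P(T)\ge1-\eps+\int_0^h\frac{s\,dW}{(1-W)(1-W+s)}\ge1-\eps+\tfrac89hs.
\end{equation}
Let $\xi=1-\Phi$. By Lemma~\ref{lem:gain} and~\eqref{eq:omega}, we may take
$h=\xi/2$ and $s=(1-\alpha)\xi^2/8$. Thus
\begin{equation}\label{eq:xi}
P(T)\ge1-\eps+(1-\alpha)\xi^3/18.
\end{equation}
If $\xi\ge1/3$, this proves (ii). Otherwise $f(Q)\ge\Phi>2/3$, which also proves
(ii).

We turn to (i). If $k<8\bl$, the usual greedy recurrence gives
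$1-f(T)\le(1-(1-\eps)/k)^k$. Hence
$P(T)\ge1-\eps+(1-\eps)^2/(2k)\ge1-\eps+\delta_1$.

Now let $k\ge8\bl$. Put $t=j/k\in[1/(16\bl),1/(8\bl)]$ and $\zeta=t/4$. If
$\xi>\zeta/16$, then $\xi>2^{-10}/\bl$ and~\eqref{eq:xi} suffices. So assume
$\xi\le\zeta/16$. Assign each community $c$ to one node $q\in Q$ that maximizes
$a_c(\{q\})$, and let $A_q$ be the set of communities assigned to $q$. The $k$
numbers $\sum_{c\in A_q}a_c(\{q\})$ add up to $1-\xi$. Call $q$ \emph{light} if its
number is below $(1-\zeta)/k$.

\emph{Case 1: more than $k/4$ nodes are light.} Delete $zk=\lceil k/4\rceil$ light
nodes from $Q$, where $1/4\le z\le1/2$. The remaining $(1-z)k$ nodes have value at
least $1-\xi-z(1-\zeta)$. By~\eqref{eq:sub}, every $T'$ with $W=f(T')\le\zeta/2$
satisfies
\[
kg(T')\ge\frac{1-\xi-z(1-\zeta)-W}{1-z}
=1-W+\frac{z(\zeta-W)-\xi}{1-z}\ge1-W+\frac{\zeta}{16}.
\]
Then~\eqref{eq:slack} gives $P(T)\ge1-\eps+\zeta^2/36\ge1-\eps+\delta_1$.

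\emph{Case 2: at most $k/4$ nodes are light.} The sets $A_q$ are disjoint and
$C\le\bl k$, so fewer than $k/2$ of them have more than $2\bl$ members. \Star{} uses
at most $2\bl j\le k/4$ communities in total, so at most $k/4$ of the sets $A_q$
ever contain a used community. Hence in every round some pair $(q,A_q)$ with $q$ not
light is available. The sets chosen in different rounds are disjoint, so
$f(T_0)\ge t(1-\zeta)$. Since $t\le1/8$,
\[
P(T_0)\ge t(1-t/4)+\tfrac12t^2(1-t/4)^2\ge t+t^2/5.
\]
The remaining $k-j$ additions raise $P$ by at least $(1-\eps)(1-t)$. So the output
of \Star{} has $P\ge1-\eps+t^2/5\ge1-\eps+\delta_1$.
\end{proof}

\subsection{Fair Influence with Stopped RR Sets}\label{sec:alg}

Fix a set $B\subseteq V$. A \emph{stopped search} from community $c$ draws a uniform
root in $V_c$ and explores its RR set in breadth-first order. It records each node
when that node leaves the queue. If the node is in $B$, the search ends at once.
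Otherwise the incoming edges of the node are sampled. The recorded set $R$ is
contained in the full RR set, and a set $S\supseteq B$ meets $R$ if and only if it
meets the full RR set.

Let $d(v)$ be one plus the in-degree of $v$. A stopped search takes
$O(1+\sum_{v\in R\setminus B}d(v))$ time. We call ``$R\cap B\neq\emptyset$'' and
``$v\in R$'', for $v\notin B$, the \emph{basic events}. Let $\nu_c>0$ be the largest
probability of a basic event for a search from $c$. This one quantity controls both
the cost of a search and the number of searches we need.

Our algorithm \WIM{} (welfare influence maximization) has two modes. Mode~I requires
$\lambda\le1/2$. It reserves up to one seed per community, so that no utility is too
small to estimate. Mode~II works for every $\lambda$ and draws more samples instead.
Set
\[
\Lambda=\frac{8N}{\eps k},\qquad L=\big\lceil6\ln(64\,n_G^{\ell+2})\big\rceil,\qquad
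\tau=\begin{cases}1&\text{in Mode I},\\
(\eps/(1+\bl))^{1/\alpha}&\text{in Mode II}.\end{cases}
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm} \WIM
\begin{enumerate}
\item Put each node $v$ into $B$ independently with probability
$\min\{1,d(v)/\Lambda\}$.
\item For each $c$, run stopped searches from $c$ until some basic event has
occurred $L$ times, and fix one such event. If this took $K_c$ searches, set
$b_c=\tau L/(2K_c)$. If the event is ``$v\in R$'', call $v$ the
\emph{representative} of $c$.
\item In Mode I, let $D$ consist of $B$ and all representatives. In Mode II, let
$D=B$.
\item For each $c$, run and store $\theta_c$ fresh stopped searches, where
\[
\theta_c=\left\lceil\frac{3L(1+k\pi_c)}{\eps^2b_c}\right\rceil,\qquad
\pi_c=\frac{n_cb_c^\alpha}{\sum_{c'}n_{c'}b_{c'}^\alpha}.
\]
Let $\hat u_c(T)$ be the fraction of these sets that meet $T$, and let
$f(T)=\sum_cn_c\hat u_c(T)^\alpha$.
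\item Select a set $T$ of at most $k$ nodes for the welfare function $f$, as in
Lemma~\ref{lem:few} or Lemma~\ref{lem:many}.
\item Trim $T$ to a set $T'$ of at most $k-|D|$ nodes, and return $S=T'\cup D$.
\end{enumerate}
The algorithm restarts from Step 1 if $|B|>\eps k$, or if the time spent in
Steps 1--4 exceeds a sufficiently large absolute constant times
\[
I=\frac{(1+\lambda)\,N\,L\ln(2C)}{\eps^3\,\tau}.
\]
\hrule\medskip

\subsection{Number of RR Sets}\label{sec:num}

The next three lemmas concern one pass through Steps 1--4 with no time limit. They
are proved in the Appendix. Step 2 is a stopping rule in the style of Dagum et
al.~\cite{dagum}.

\begin{lemma}\label{lem:cost}
With probability at least $3/4$ over $B$, we have $|B|\le\eps k$ and, for every $c$,
a stopped search from $c$ takes expected time $O(\nu_c\Lambda\ln(2C))$.
\end{lemma}

\begin{lemma}\label{lem:pilot}
Fix $B$ with $|B|\le\eps k$. Then $\E K_c\le L/\nu_c$ for all $c$. With probability
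at least $1-C(n_G+2)e^{-L/6}$, we have $b_c\ge\tau\nu_c/6$ for all $c$, and
\[
Z:=\sum_{c:\,u_c(D)<b_c}n_cb_c^\alpha\le\eps\,\OPT.
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
Fix the outcome of Steps 1--3. With probability at least $1-(2n_G+1)e^{-L}$,
\begin{align}
f(T)&\le(1+\eps)\big(F_\alpha(T\cup D)+Z\big)\quad\text{for all }|T|\le k,
\label{eq:up}\\
f(S^*\cup D)&\ge(1-\eps)(\OPT-Z).\label{eq:low}
\end{align}
\end{lemma}

Below, $\widetilde O$ hides factors polynomial in $\ell+1$, $\log n_G$ and
$\log(1/\eps)$. All hidden constants are absolute.

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$, $0<\eps\le1/4$, $\ell>0$ and $\lambda=C/k$. For each guarantee
below, \WIM{} with suitable parameters returns a set $S$ with $|S|\le k$ that
satisfies it with probability at least $1-1/n_G^\ell$.
\begin{enumerate}
\item[(a)] If $\lambda\le1/2$, then in expected time $\widetilde O(\eps^{-4}N)$,
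\[
F_\alpha(S)\ge\Big((1-1/e)^\alpha-2\lambda\ln(e^2/\lambda)-\eps\Big)\OPT.
\]
\item[(b)] For all $C$ and $k$, in expected time
$\big(2\lceil\lambda\rceil/(1-\alpha)\big)^{O(1/\alpha)}\,\widetilde O(N)$,
\[
F_\alpha(S)\ge\Big(1-1/e+2^{-38}(1-\alpha)/\lceil\lambda\rceil^3\Big)\OPT.
\]
\item[(c)] For all $C$ and $k$, in expected time
$3^C\big(2C/(1-\alpha)\big)^{O(1/\alpha)}\,\widetilde O(N)$,
\[
F_\alpha(S)\ge\Big(1-1/e+(1-\alpha)/4000\Big)\OPT.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Restarts.} The failure probabilities in Lemmas~\ref{lem:pilot}
and~\ref{lem:conc} add up to at most $4n_G^2e^{-L/6}\le1/(16n_G^\ell)$. Suppose that
$B$ is as in Lemma~\ref{lem:cost}. By Wald's identity, Step 2 takes expected time
$O(CL\Lambda\ln(2C))=O(I)$. On the event of Lemma~\ref{lem:pilot},
\[
\sum_c\theta_c\nu_c=O\!\left(\frac{(C+k)L}{\eps^2\tau}\right),
\]
so Step 4 also takes expected time $O(I)$. By Markov's inequality, a pass avoids a
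restart with probability at least $1/2$. The expected number of passes is therefore
at most $2$. The accepted pass satisfies the conclusions of Lemmas~\ref{lem:pilot}
and~\ref{lem:conc} with probability at least $1-1/(8n_G^\ell)$. Assume that it does.

\emph{Approximation.} Let $\eta=|D|/k$. Then $\eta\le\eps+\lambda\le3/4$ in Mode I,
and $\eta\le\eps$ in Mode II. Trimming $S^*\cup D$ to $k$ nodes and
using~\eqref{eq:low} gives $\opt\ge(1-\eta)(1-\eps)^2\OPT$. Suppose that Step 5
achieves $f(T)\ge r\cdot\opt$, where $0\le r\le1$. Then $f(T')\ge(1-\eta)r\cdot\opt$,
and~\eqref{eq:up} gives
\begin{equation}\label{eq:transfer}
F_\alpha(S)\ge\frac{f(T')}{1+\eps}-Z\ge(r-2\eta-4\eps)\OPT.
\end{equation}
For (a), use Mode I and Lemma~\ref{lem:few}. The ratio is at least
$\rho_\alpha-2\lambda\ln(e^2/\lambda)-7\eps$, and we replace $\eps$ by $\eps/7$. For
(b) and (c), use Mode II and the two parts of Lemma~\ref{lem:many}, with
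$\eps=\delta_i/56$. The ratio is at least $1-1/e+\delta_i/4-7\eps=1-1/e+\delta_i/8$.

\emph{Selection time.} The stored sets have total size $O(I)$. For each node we keep
the list of stored sets that contain it, and for each community the number of its
covered sets. A marginal gain can then be computed in time linear in the list of the
node. Hence \Greedy{} takes $O(I\eps^{-1}\log(k/\eps))$ time and trimming takes
$O(I\log n_G)$.

For \Star{}, only $O(I)$ of the values $a_c(\{v\})$ are nonzero. We sort them for
each $v$, and keep the nodes in a heap keyed by the sum of their $2\bl$ largest
unused values. Each value enters and leaves this sum at most once, so all rounds take
$O(I\log n_G)$ time. Computing $Q$ takes $O(I+3^CCN)$ time. Substituting the values
of $\eps$ and $\tau$ gives the stated bounds.
\end{proof}

\begin{corollary}
Fix $\alpha$.
(i) For every constant $A$, some ratio strictly above $1-1/e$ is attainable in
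polynomial time on all instances with $C\le A(k+\log n_G)$.
(ii) For fixed $C$ and $\eps$, the ratio $\rho_\alpha-\eps$ is attainable in
polynomial time for every budget, and in nearly linear time once $k$ exceeds a
constant.
\end{corollary}

\begin{proof}
For (i), either $C\le2Ak$ or $C\le2A\log n_G$, so Theorem~\ref{thm:main}(b) or (c)
applies. For (ii), Theorem~\ref{thm:main}(a) covers all $k$ above a constant. For
smaller $k$, use Mode II with exhaustive search in Step 5, so that $r=1$
in~\eqref{eq:transfer}.
\end{proof}

\section{Hardness}

We now show that the restrictions on $C$ in Theorem~\ref{thm:main} are needed.

\begin{theorem}\label{thm:hard}
Fix $0<\alpha<1$. There is $\kappa_\alpha>0$ such that, for every $\eps>0$, it is
NP-hard to approximate FIM within
\begin{enumerate}
\item[(a)] $\rho_\alpha+\eps$, for any fixed $C\ge1$;
\item[(b)] $\rho_\alpha-\kappa_\alpha\lambda_0$ on instances with $C\le\lambda_0k$,
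for any fixed $\lambda_0\in(0,1]$;
\item[(c)] $1-1/e+\eps$ on instances with $C\le\lambda_0k$, for some constant
$\lambda_0=\lambda_0(\eps)$.
\end{enumerate}
Moreover, under randomized Gap-ETH, no algorithm with running time
$2^{o(C)}N^{O(1)}$ has ratio $1-1/e+\eps$.
\end{theorem}

We start from Feige's hardness result for maximum coverage~\cite{feige}, in a form
that covers all budgets (cf.~\cite{flt}). The Appendix recalls the proof, because we
also need the bound on the size of the universe.

\begin{lemma}[after Feige]\label{lem:feige}
For every $\eps>0$ there is a constant $K(\eps)\ge1$ such that, given a set system on
a universe $U$ and a budget $k$ with $|U|\le K(\eps)k$, it is NP-hard to distinguish
the following cases.
\begin{itemize}
\item Yes: some $k$ sets cover $U$.
\item No: for every $j\ge0$, any $j$ sets cover a fraction of $U$ that is at most
$1-\frac1e+\frac1e\big(\frac jk-1\big)+\eps$.
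\end{itemize}
\end{lemma}

The No bound is affine in $j$. So both cases, and the bound on $|U|/k$, are preserved
if we take disjoint copies of the system and multiply $k$ by the number of copies.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{From set systems to networks.} Take a system of $m$ sets. Give each community
$c$ a nonempty subset $U_c$ of the universe and a positive integer weight $w_c$. Let
$M$ be a common multiple of the sizes $|U_c|$. Community $c$ consists of $Mw_c$
leaves, divided equally among the elements of $U_c$. For each set, add a node with
edges of probability $1$ to all leaves of its elements. Place these $m$ nodes in the
first community.

Let $\cov_c(S)$ be the fraction of $U_c$ covered by the sets whose nodes are in $S$.
If $|S|\le k$, the number $\sigma_c$ of active nodes in $V_c$ lies between
$Mw_c\cov_c(S)$ and $Mw_c\cov_c(S)+k$. Since
$F_\alpha(S)=\sum_cn_c^{1-\alpha}\sigma_c^\alpha$,
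\[
\sum_cw_c\cov_c(S)^\alpha\le\frac{F_\alpha(S)}M
\le\Big(1+\frac mM\Big)\sum_cw_c\Big(\cov_c(S)^\alpha+(k/M)^\alpha\Big).
\]
In each use below, the weights are polynomially bounded and $|U_c|$ takes at most two
values. So a polynomially large $M$ makes $F_\alpha(S)/(M\sum_cw_c)$ agree, up to any
desired constant error, with the weighted average $\phi(S)$ of the numbers
$\cov_c(S)^\alpha$. In the Yes case the optimum of $\phi$ is $1$. It remains to bound
$\phi$ in the No case.

(a) Take $C$ communities with $U_c=U$ and equal weights. Then
$\phi\le(1-1/e+\eps)^\alpha$, and $\eps$ is arbitrary.

(c) Take one community for each element, with $U_c$ that single element and equal
weights. Then $C\le K(\eps)k$ and $\phi\le1-1/e+\eps$, and again $\eps$ is arbitrary.

(b) We combine the two constructions, with weights chosen so that moving seeds from
one to the other does not help. Put
\[
\eps_1=\frac{\rho_\alpha-(1-1/e)}2,\quad K=K(\eps_1),\quad
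q=\Big\lceil\frac{K+1}{\lambda_0}\Big\rceil,\quad
\eps_2=\frac{\eps_1}{2q},\quad s=\alpha(1-1/e)^{\alpha-1},\quad w=\frac sq.
\]
Since $\alpha\le s\le2\le q$, we have $\alpha\lambda_0/(K+2)\le w\le1$. Apply
Lemma~\ref{lem:feige} twice to the same SAT formula, with errors $\eps_1$ and
$\eps_2$, to get two disjoint systems. By taking copies, make their budgets satisfy
$k_2=qk_1$, and let $k=k_1+k_2$. Each element of the first system is a community, and
these communities share the weight $w$ equally. The universe of the second system is
one community of weight $1$. Then $C\le Kk_1+1\le\lambda_0k$.

In the No case, suppose that $j_1$ and $j_2$ sets are chosen from the two systems. By
concavity, $y^\alpha\le\rho_\alpha+s(y-(1-1/e))$ for all $y\ge0$. Therefore
\[
(1+w)\phi\le
w\Big(1-\frac1e+\frac{j_1-k_1}{ek_1}+\eps_1\Big)
+\rho_\alpha+s\Big(\frac{j_2-k_2}{ek_2}+\eps_2\Big).
\]
As $w/k_1=s/k_2$ and $j_1+j_2\le k_1+k_2$, the two terms that contain $j_1$ and $j_2$
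have a nonpositive sum. The other terms add up to $(1+w)\rho_\alpha-w\eps_1/2$. Hence
$\phi\le\rho_\alpha-w\eps_1/4$. To get integer weights, replace $w$ by a nearby
rational and clear denominators; this changes $\phi$ arbitrarily little. So (b) holds
with $\kappa_\alpha=\alpha\eps_1/(8(K+2))$.

\emph{Exponential time.} Manurangsi~\cite[Corollary 2]{manu} proved the following
under randomized Gap-ETH. For every constant $\eps'>0$ and every function $t$, no
algorithm approximates maximum $k$-coverage on inputs of size $n$ within
$1-1/e+\eps'$ in time $t(k)n^{o(k)}$, even if some $k$ sets are promised to cover the
universe.

Given such an input, sample $C=\Theta(\eps^{-2}k\log n)$ elements independently and
uniformly. By Hoeffding's inequality and a union bound, with high probability every
family of at most $k$ sets has a sampled coverage within $\eps/4$ of its true
coverage. Make each sample a community of weight $1$, and choose $M$ so that the error
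of the network construction is at most $\eps/4$. A solution of FIM with ratio
$1-1/e+\eps$ then covers a $1-1/e+\eps/2$ fraction of the universe. The time
$2^{o(C)}N^{O(1)}$ is $n^{o(k)}$, a contradiction.
\end{proof}

\section{Conclusion}

The approximability of welfare-fair influence maximization depends on the number of
communities per seed. When this number tends to zero, the optimal ratio is
$(1-1/e)^\alpha$, and nearly linear time suffices to approach it. When it is bounded,
$1-1/e$ can still be exceeded in nearly linear time. When it is unbounded, $1-1/e$ is
optimal in the worst case. It remains open to determine the best ratio for each value
of $C/k$, and to close the logarithmic gap between Theorem~\ref{thm:main}(a) and
Theorem~\ref{thm:hard}(b).

\paragraph{Limitation}
The constants in Theorem~\ref{thm:main}(b),(c) are very small and have not been
optimized. These two parts show where $1-1/e$ stops being a barrier, but they do not
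promise a practical gain, and their running times grow exponentially in $1/\alpha$.
The algorithms have not been evaluated experimentally.

\appendix
\section*{Appendix}
\section{Proofs}

\begin{fact}[Chernoff bound]\label{fact:ch}
Let $X$ be a sum of independent random variables with values in $[0,1]$, and let
$0<\gamma\le1$. If $\E X\le\mu$, then $\Pr[X\ge(1+\gamma)\mu]\le e^{-\gamma^2\mu/3}$.
If $\E X\ge\mu$, then $\Pr[X\le(1-\gamma)\mu]\le e^{-\gamma^2\mu/2}$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Since $\sum_vd(v)=N$, we have $\E|B|\le\eps k/8$. So $|B|\le\eps k$ with probability
at least $7/8$.

Fix $c$. Independently of $B$, draw an infinite sequence of full, unstopped searches
from $c$. List the distinct nodes in the order in which they first leave a queue. Let
$Y_c$ be the sum of $d(v)$ over the listed nodes that precede the first listed node
of $B$, or over the whole list if it avoids $B$.

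Each node $v$ avoids $B$ independently, with probability at most $e^{-d(v)/\Lambda}$.
Conditioning on the list, we get $\Pr[Y_c\ge y]\le e^{-y/\Lambda}$, and hence
$\E e^{Y_c/(2\Lambda)}\le2$. By Jensen's inequality,
$\E\exp(\E[Y_c\mid B]/(2\Lambda))\le2$. Markov's inequality and a union bound show
that, with probability at least $7/8$,
\[
\E[Y_c\mid B]\le2\Lambda\ln(16C)\qquad\text{for all }c.
\]

Fix such a $B$. For $v\notin B$, let $\mu_c(v)$ be the probability that a stopped
search from $c$ records $v$. If $\mu_c(v)>0$, consider the first search in the
sequence whose stopped version records $v$ or meets $B$. Each search does one of
these with probability at most $2\nu_c$. So this first search records $v$ with
probability at least $\mu_c(v)/(2\nu_c)$, and in that case $v$ is counted in $Y_c$.
Therefore
\[
\sum_{v\notin B}d(v)\mu_c(v)\le2\nu_c\,\E[Y_c\mid B]\le4\nu_c\Lambda\ln(16C).
\]
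Up to a constant factor, the left side bounds the expected time of a search, except
when the root is in $B$. That case has probability at most $\nu_c$ and takes constant
time, and $\Lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
For a basic event of probability $q>0$, let $K$ be the index of its $L$-th
occurrence. Then $\E K=L/q$, which gives $\E K_c\le L/\nu_c$. Applying
Fact~\ref{fact:ch} to the first $\lfloor L/(2q)\rfloor$ and the first
$\lfloor3L/q\rfloor$ searches gives
\[
\Pr[K<L/(2q)]\le e^{-L/6},\qquad\Pr[K>3L/q]\le e^{-L/4}.
\]
For each $c$, apply the first bound to all basic events, of which there are at most
$n_G+1$. Apply the second to one event of probability $\nu_c$. Let $q_c\le\nu_c$ be
the probability of the event fixed in Step 2. With the stated probability, every $c$
has $L/(2q_c)\le K_c\le3L/\nu_c$, that is,
\[
\tau\nu_c/6\le b_c\le\tau q_c.
\]

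In Mode I, the event fixed in Step 2 implies that the RR set meets $D$. So
$b_c\le q_c\le u_c(D)$ for all $c$, and $Z=0$.

In Mode II, we use $\nu_c\le\max\{u_c(B),\max_vu_c(\{v\})\}$. As $|B|\le k$, we have
$F_\alpha(B)\le\OPT$. Split $\cC$ into $\bl$ groups of at most $k$ communities.
Seeding the best node of each community in one group is feasible, so
$\sum_cn_c\max_vu_c(\{v\})^\alpha\le\bl\,\OPT$. Hence
\[
Z\le\tau^\alpha\sum_cn_c\nu_c^\alpha\le\tau^\alpha(1+\bl)\OPT=\eps\,\OPT.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $T$ with $|T|\le k$. Put $\bar u_c=\max\{u_c(T),b_c\}$ and
$\bar F=\sum_cn_c\bar u_c^\alpha$. If $u_c(D)\ge b_c$, then
$\bar u_c\le u_c(T\cup D)$. Otherwise we use
$\bar u_c^\alpha\le u_c(T)^\alpha+b_c^\alpha$. Thus $\bar F\le F_\alpha(T\cup D)+Z$.
By Jensen's inequality,
\[
\frac{f(T)}{\bar F}
=\sum_c\frac{n_c\bar u_c^\alpha}{\bar F}\Big(\frac{\hat u_c(T)}{\bar u_c}\Big)^\alpha
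\le X^\alpha,\qquad\text{where}\quad
X=\sum_c\frac{n_c\bar u_c^{\alpha-1}}{\bar F}\,\hat u_c(T).
\]
Stopped sets are contained in full RR sets, so $\E\hat u_c(T)\le\bar u_c$ and
$\E X\le1$. The variable $X$ is a sum of independent nonnegative terms, one for each
stored set. Since $\bar u_c\ge b_c$ and $\alpha<1$, a term from community $c$ is at
most
\[
\frac{n_c\bar u_c^{\alpha-1}}{\bar F\,\theta_c}\le\frac{\pi_c}{b_c\theta_c}
\le\frac{\eps^2}{3kL}.
\]
Fact~\ref{fact:ch} gives $\Pr[X\ge1+\eps]\le e^{-kL}$. There are at most
$(n_G+1)^k$ sets $T$, so~\eqref{eq:up} fails with probability at most
$((n_G+1)e^{-L})^k\le(n_G+1)e^{-L}$.

Now let $S^\circ=S^*\cup D$. It contains $B$, so $\theta_c\hat u_c(S^\circ)$ is
binomial with success probability $u_c(S^\circ)$. If $u_c(S^\circ)\ge b_c$, its mean
is at least $3L/\eps^2$. Then $\hat u_c(S^\circ)\ge(1-\eps)u_c(S^\circ)$, except with
probability at most $e^{-L}$. The communities with $u_c(S^\circ)<b_c$ contribute at
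most $Z$ to $F_\alpha(S^\circ)$, and $F_\alpha(S^\circ)\ge\OPT$.
So~\eqref{eq:low} fails with probability at most $Ce^{-L}\le n_Ge^{-L}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feige}]
We follow the reduction of~\cite{feige}. A label cover instance consists of a
biregular bipartite graph with sides $\mathcal A$ and $\mathcal B$, alphabets
$\Sigma$ and $\Sigma'$, and a map $p_{ab}:\Sigma\to\Sigma'$ for each edge $ab$. A
labeling satisfies $ab$ if $p_{ab}$ sends the label of $a$ to the label of $b$. For
every $\delta>0$, it is NP-hard to distinguish satisfiable instances from those in
which no labeling satisfies more than a $\delta$ fraction of the edges. This holds
with degrees and alphabet sizes bounded in terms of $\delta$~\cite{feige,raz}.

Fix an integer $t\ge2$ and let $k=|\mathcal A|$. The universe consists of the tuples
$(b,a_1,\dots,a_t,x)$, where $b\in\mathcal B$, the $a_i$ are neighbors of $b$, and
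$x:\Sigma'\to\{1,\dots,t\}$. Its size is at most $k$ times a function of $t$ and
$\delta$. There is one set for each $(a,\sigma)\in\mathcal A\times\Sigma$. It
contains the tuples for which some $i$ has $a_i=a$ and $x(p_{ab}(\sigma))=i$. The $k$
sets of a satisfying labeling cover every tuple: take $i$ to be the value of $x$ at
the label of $b$.

Now consider a No instance and a choice of $j$ sets. If $j>2k$, the claimed bound
exceeds $1$, so assume $j\le2k$. Let $\mathcal L(a)$ be the list of labels chosen for
$a$. In a uniform tuple, the $a_i$ are independent given $b$, and each is uniform in
$\mathcal A$. So $\E|\mathcal L(a_i)|=j/k$. Call $(b,a_1,\dots,a_t)$ \emph{clean} if
the $t$ sets $p_{a_ib}(\mathcal L(a_i))$ are pairwise disjoint. In that case, the
fraction of maps $x$ left uncovered is at least
$(1-1/t)^{\sum_i|\mathcal L(a_i)|}$. By Jensen's inequality, the uncovered fraction
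of the universe is at least
\[
(1-1/t)^{tj/k}-\Pr[\text{not clean}].
\]

For $h\ge1$, the probability that some $|\mathcal L(a_i)|$ exceeds $h$ is at most
$2t/h$. For $i\ne i'$, let $q$ be the probability that the lists of $a_i$ and
$a_{i'}$ both have size at most $h$ and have intersecting images. Label each $a$ by a
random member of its list. Independently, label each $b$ by the image of a random
member of the list of a random neighbor. Use arbitrary labels where a list is empty.
This satisfies at least a $q/h^2$ fraction of the edges in expectation, so
$q\le h^2\delta$. Hence $\Pr[\text{not clean}]\le2t/h+t^2h^2\delta$.

Choosing $t$ large, then $h$ large, then $\delta$ small, we find that the covered
fraction is at most $1-e^{-j/k}+\eps$. The lemma follows from the tangent bound
$1-e^{-y}\le1-1/e+(y-1)/e$.
\end{proof}

\end{document}
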